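# AN ELEMENTARY PROOF OF EULER EQUATION IDENTIFICATION, AND THE SPACES ON WHICH IT HOLDS

Claude

*Autonomous unpublished manuscript*

Escanciano, Hoderlein, Lewbel, Linton, and Srisuma (2021) state that a correctly specified Euler equation point identifies the discount factor and a positive marginal utility, up to scale, when the pricing operator is compact and strictly positive on a subspace of $L^2$. We prove this in a few lines for $L^2$ itself, and for any subspace closed under positive parts, using only the definition of compactness and dominated convergence. For an arbitrary subspace the statement is false, as a two-dimensional example shows. We give the condition on the subspace that is necessary and sufficient for the statement to hold for all return distributions, with no restriction on the sign of returns. The same short argument, with a projection in place of the positive part, proves identification under that condition. Neither proof uses spectral theory or an adjoint eigenfunction.

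## 1. INTRODUCTION

Consumption-based asset pricing ties preferences to observed returns through a first-order condition. Whether that condition determines preferences, in the absence of a functional form, is a question about the uniqueness of a positive eigenfunction. This paper answers the question without the spectral theory normally used for it.

Let $X_t=(C_t,V_t)$ collect consumption and the other variables that enter utility, and let $R_{t+1}$ be an asset return. A marginal utility $g$ and a discount factor $b$ satisfy the Euler equation if

$$
bE[g(X_{t+1})R_{t+1}\mid X_t]=g(X_t)\quad\text{almost surely (a.s.).}\tag{1}
$$

We write this as $bAg=g$, where $A$ acts on a linear space $\mathcal M$ of square integrable functions. The main result of Escanciano et al. (2021, Thm. 2), henceforth EHLLS, is that a normalized nonnegative solution is unique if $A$ is compact and sends nonzero nonnegative functions to strictly positive ones.

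Our proof is a maximum principle. Take two solutions $g$ and $h$, where $h$ has the weakly smaller discount factor. The operator $bA$ can only increase the part of $h$ that lies above a multiple of $g$. A compact operator cannot do this to functions that live on sets of vanishing probability. Hence $h/g$ attains its supremum with positive probability, and strict positivity then makes $h/g$ constant. This one step identifies $g$ and $b$ together.

As just described, the argument needs $\mathcal M$ to be closed under positive parts. That covers $\mathcal M=\mathcal L^2$, the case for which EHLLS give primitive conditions. Their theorem is printed for an arbitrary subspace, and in that generality it cannot be proved: we give a counterexample with lognormal consumption and positive returns. We therefore characterize the subspaces on which their three assumptions guarantee identification, and we prove the theorem on every one of them.

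Section 2 discusses earlier proofs, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2. LITERATURE REVIEW

EHLLS deduce their theorem from the strong form of the Kreĭn and Rutman (1950) theorem, as given in Zeidler (1986, Thm. 7.C). That form presupposes a cone with interior points, and the nonnegative cone of an infinite-dimensional $L^2$ space has none. On the whole of $L^2$ this is harmless, because Banach lattice versions are available (Schaefer, 1974). On a general subspace it matters, as Example 1 shows.

The closest arguments in econometrics are those of Chen, Chernozhukov, Lee, and Newey (2014) and Christensen (2015, 2017), which also rest on Kreĭn–Rutman theory. The standard proof has three stages. It obtains a positive eigenfunction of the adjoint, pairs it with a candidate solution to determine the eigenvalue, and then shows that the eigenspace is one-dimensional. Fonte Sanchez, Gabriel, and Mischler (2023) survey the wider theory, and Chino, Kinjo, and Oizumi (2026) give a recent treatment under a Doeblin condition, which is not assumed here.

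The shortest variant we know on $L^2$ starts from the given solution $g$. The Fredholm alternative supplies $s\neq0$ with $bA^*s=s$. Pairing the inequality $bA^*|s|\ge|s|$ with $g$ turns it into an equality, and the other two stages follow. This variant still depends on the Fredholm theory of compact operators. Our proof replaces that theory and all three stages with one chain of inequalities.

The ingredients we use are not new. Comparing $h$ with the least multiple of $g$ above it is the classical Perron–Frobenius device; see Kreĭn and Rutman (1950) and Krasnosel'skiĭ (1964). In that work the comparison relies on an interior point or on two-sided bounds, whereas we obtain the point of contact from compactness. Combining such a comparison with a maximum principle on sets of small measure is an idea from elliptic equations (Berestycki and Nirenberg, 1991; Berestycki, Nirenberg, and Varadhan, 1994). The relevance of uniform integrability for positive operators is developed by Wu (2000). For general subspaces we use the projection onto a cone, as in Moreau (1962).

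Our Assumption M says that strictly positive functions are nonsupport, or almost interior, points of the cone within its closed span; see Sawashima (1964), Nussbaum (1998), and Glück and Weber (2020). Uniqueness under conditions of this type is known by spectral methods. What we offer is the direct proof, which we have not seen elsewhere, and the exact range of validity of the EHLLS theorem.

## 3. IDENTIFICATION

We keep the setting of EHLLS. Let $\mu$ be a probability measure on the state space in $\mathbb R^\ell$. Let $\mathcal L^2$ be the real space $L^2(\mu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Relations between functions hold $\mu$-a.s., and $f^+=\max\{f,0\}$. Let $\mathcal M\subseteq\mathcal L^2$ be a linear subspace, not necessarily closed, on which

$$
Af(x)=E[f(X_{t+1})R_{t+1}\mid X_t=x]\tag{2}
$$

defines a linear map into $\mathcal M$. Put

$$
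\mathcal P=\{f\in\mathcal M:f\ge0\},\qquad \mathcal P^+=\{f\in\mathcal M:f>0\},
$$

and let $\mathcal G\subseteq\{g\in\mathcal P:\|g\|=1\}$ be the parameter space for marginal utility.

**Definition 1.** *A solution is a pair $(g,b)\in\mathcal G\times(0,1)$ with $bAg=g$. The model is point identified if it has exactly one solution.*

The three assumptions of EHLLS are as follows.

**Assumption S.** A solution exists.

**Assumption C.** $A$ is compact on $(\mathcal M,\|\cdot\|)$.

**Assumption I.** $A$ maps $\mathcal P\setminus\{0\}$ into $\mathcal P^+$.

**THEOREM 1.** *Suppose that $f^+\in\mathcal M$ for every $f\in\mathcal M$, as is the case for $\mathcal M=\mathcal L^2$. Under Assumptions S, C, and I, the model is point identified.*

EHLLS also note that the discount factor is the reciprocal of the spectral radius $\rho(A)$. On $\mathcal L^2$ this follows from the same argument.

**COROLLARY 1.** *If $\mathcal M=\mathcal L^2$ and Assumptions S, C, and I hold, then $b=1/\rho(A)$.*

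Some restriction on $\mathcal M$ is unavoidable. Noncompact pricing operators can have several positive eigenfunctions (see Hansen and Scheinkman, 2009), and restricting such an operator to the span of two of them makes it compact.

**Example 1.** Let $V_t$ be empty and let $Z_t=\log C_t$ be independent standard normal variables. Let $\mu$ be the law of $C_t$, and set $R_{t+1}=\exp(Z_tZ_{t+1}-Z_t^2/2)>0$. For every $\eta$,

$$
E[C_{t+1}^{-\eta}R_{t+1}\mid C_t]=e^{(Z_t-\eta)^2/2-Z_t^2/2}=e^{\eta^2/2}C_t^{-\eta}.
$$

Take $\mathcal M=\operatorname{span}\{c^{-1},c^{-2}\}$ and $\mathcal G=\{g\in\mathcal P:\|g\|=1\}$. Assumption C holds because $\mathcal M$ is two-dimensional. The function $\alpha_1c^{-1}+\alpha_2c^{-2}$ is nonnegative on $(0,\infty)$ exactly when $\alpha_1,\alpha_2\ge0$. Since $A$ multiplies each coefficient by a positive number, Assumption I holds. Yet, after normalization, both $(c^{-1},e^{-1/2})$ and $(c^{-2},e^{-2})$ are solutions.

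In this example, the linear functional $\alpha_1$ is nonnegative on $\mathcal P$ and is not identically zero there, but it vanishes at the strictly positive function $c^{-2}$. This turns out to be the only obstruction. Define

$$
\mathcal P^*=\{s\in\mathcal L^2:\langle s,p\rangle\ge0\text{ for all }p\in\mathcal P\}.
$$

**Assumption M.** If $s\in\mathcal P^*$ is orthogonal to some $f\in\mathcal P^+$, then $s$ is orthogonal to all of $\mathcal P$.

Assumption M concerns only the pair $(\mu,\mathcal M)$, which the researcher chooses. Appendix A verifies it when $\mathcal M$ is closed under positive parts, when $\mathcal M$ contains the smooth compactly supported functions, and when $\mu$ has finite support.

**THEOREM 2.** *Let $\mathcal M$ be any linear subspace of $\mathcal L^2$.*

*(i) If Assumption M holds, then Assumptions S, C, and I imply point identification.*

*(ii) If Assumption M fails, there is a distribution of $(R_{t+1},X_{t+1},X_t)$, with a return that may take negative values, such that Assumptions S, C, and I hold for $\mathcal G=\{g\in\mathcal P:\|g\|=1\}$ and the model is not point identified.*

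Thus part (i) proves the EHLLS statement on every subspace on which it is true. Assumptions S, C, and I do not restrict the sign of returns, and Example 1 shows that requiring positive returns would not rescue the unrestricted statement. Theorem 1 is a special case of part (i). We prove it separately because its proof is the simplest form of the argument.

We close with two remarks on scope. First, the proof of part (i) invokes Assumption M only for $f\in A(\mathcal P\setminus\{0\})$. At an interior point $f$ of $\mathcal P$ in $\mathcal M$, the implication in Assumption M is automatic, because $f-\varepsilon p\in\mathcal P$ for small $\varepsilon>0$. Our proof therefore also covers every case in which the strong Kreĭn–Rutman theorem applies. Second, in Theorems 1 and 2(i) it is enough that Assumptions C and I hold for some power $A^k$. The proofs do not use the form (2), and $bAg=g$ implies $b^kA^kg=g$.

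## 4. CONCLUSIONS

On $\mathcal L^2$, and on any subspace satisfying Assumption M, identification in a correctly specified Euler equation reduces to two facts. Compactness makes one solution touch a multiple of the other, and strict positivity makes them coincide. When $A$ is restricted to a small subspace in order to obtain compactness, Assumption M should be checked as well. We have not addressed the estimation theory of EHLLS.

## APPENDIX

### A. SPACES SATISFYING ASSUMPTION M

This section is not used in the main proofs. Let $s\in\mathcal P^*$ and $f\in\mathcal P^+$ satisfy $\langle s,f\rangle=0$, and let $p\in\mathcal P$. We show that $\langle s,p\rangle=0$ in each of the three cases listed in Section 3.

1. Suppose $\mathcal M$ is closed under positive parts. Then $p_n=\min\{p,nf\}=p-(p-nf)^+$ and $nf-p_n$ both lie in $\mathcal P$, so $0\le\langle s,p_n\rangle\le n\langle s,f\rangle=0$. Since $f>0$, dominated convergence gives $p_n\to p$ in $\mathcal L^2$.

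2. Suppose $\mathcal M$ contains the smooth compactly supported functions. Then $\mathcal P$ is dense in the nonnegative cone of $\mathcal L^2$, so $s\ge0$. As $f>0$ and $\langle s,f\rangle=0$, we have $s=0$.

3. Suppose $\mu$ has finite support. Then $nf-p\in\mathcal P$ for large $n$, so $0\le\langle s,p\rangle\le n\langle s,f\rangle=0$.

### B. MAIN PROOFS

The proofs of Theorems 1 and 2(i) begin in the same way. A solution exists by Assumption S. Let $(g,b)$ and $(h,\tilde b)$ be solutions, labeled so that $\tilde b\le b$, and put $T=bA$. By Assumption I, $T$ preserves order, and

$$
Tg=g>0,\qquad Th\ge h.\tag{B.1}
$$

Let $\tau=\operatorname{ess\,sup}(h/g)$, possibly infinite, and choose real numbers $t_n<\tau$ increasing to $\tau$. It suffices to prove that $\tau<\infty$ and $h=\tau g$. The normalization then gives $h=g$, and $\tilde bAg=g=bAg$ gives $\tilde b=b$.

**Proof of Theorem 1.** The sets $E_n=\{h>t_ng\}$ have positive measure and decrease to $E=\{h/g\ge\tau\}$. Let $u_n=(h-t_ng)^+$, a nonzero element of $\mathcal P$ that vanishes off $E_n$. We have $Tu_n\ge0$ and, by (B.1), $Tu_n\ge T(h-t_ng)\ge h-t_ng$. Hence $Tu_n\ge u_n$.

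Put $v_n=u_n/\|u_n\|$. By Assumption C, $Tv_n$ converges in norm to some $y$ along a subsequence. Along it, by dominated convergence,

$$
1=\|v_n\|\le\|1_{E_n}Tv_n\|\le\|Tv_n-y\|+\|1_{E_n}y\|\longrightarrow\|1_Ey\|.
$$

Therefore $\mu(E)>0$. So $\tau$ is finite, and $w=\tau g-h$ is an element of $\mathcal P$ that vanishes on $E$. By (B.1), $0\le Tw\le w$, so $Tw$ also vanishes on $E$. Assumption I forces $w=0$. □

**Proof of Corollary 1.** The proof above shows that every $h\in\mathcal P$ satisfying $Th\ge h$ is a multiple of $g$. Let $Af=zf$, with $f\ne0$ complex valued and $|z|\ge1/b$. For each $\theta$,

$$
\operatorname{Re}(e^{i\theta}zf)=A\operatorname{Re}(e^{i\theta}f)\le A|f|.
$$

Taking the supremum over rational $\theta$ gives $|z||f|\le A|f|$, and so $T|f|\ge|f|$. Thus $|f|$ is a multiple of $g$, which yields $A|f|=|f|/b$ and $|z|\le1/b$. The nonzero spectrum of a compact operator consists of eigenvalues, and $1/b$ is one of them. Hence $\rho(A)=1/b$. □

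**Proof of Theorem 2.** *(i)* Let $\mathcal K$ and $\mathcal H$ be the closures in $\mathcal L^2$ of $\mathcal P$ and $\mathcal P-\mathcal P$. The restriction of $T$ to $\mathcal P-\mathcal P$ extends by continuity to a compact operator on $\mathcal H$, with $T\mathcal K\subseteq\mathcal K$.

Since $t_n<\tau$, the function $w_n=t_ng-h$ is negative on a set of positive measure, so $w_n\notin\mathcal K$. Let $p_n$ be its nearest point in the closed convex cone $\mathcal K$. Write $w_n=p_n-d_ns_n$, with $d_n>0$, $s_n\in\mathcal H$, and $\|s_n\|=1$. The nearest point satisfies $\langle s_n,k-p_n\rangle\ge0$ for all $k\in\mathcal K$. Taking $k\in p_n+\mathcal K$, and then $k=0$, shows that $\langle s_n,\cdot\rangle$ is nonnegative on $\mathcal K$ and zero at $p_n$. Because $w_n-Tw_n=Th-h\in\mathcal P$ and $Tp_n\in\mathcal K$,

$$
-d_n=\langle s_n,w_n\rangle\ge\langle s_n,Tw_n\rangle\ge-d_n\langle s_n,Ts_n\rangle.\tag{B.2}
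$$

Hence $\langle s_n,Ts_n\rangle\ge1$.

Pass to a subsequence along which $s_n\to s$ weakly and $Ts_n\to y$ in norm. Then $s\in\mathcal P^*\cap\mathcal H$ and $\langle s,y\rangle\ge1$. In particular, $s$ is a nonzero element of $\mathcal H$, so it is not orthogonal to all of $\mathcal P$. By Assumption M,

$$
\langle s,f\rangle>0\quad\text{for all }f\in\mathcal P^+.\tag{B.3}
$$

The equality in (B.2) gives $t_n\langle s_n,g\rangle<\langle s_n,h\rangle$. Since $\langle s,g\rangle>0$, letting $n\to\infty$ shows that $\tau$ is finite and that $w=\tau g-h\in\mathcal P$ satisfies $\langle s,w\rangle\le0$. As $w-Tw\in\mathcal P$, we also have $\langle s,Tw\rangle\le0$. By (B.3), $Tw\notin\mathcal P^+$, and Assumption I forces $w=0$.

*(ii)* If Assumption M fails, there are $s\in\mathcal P^*$, $g\in\mathcal P^+$, and $p\in\mathcal P$ with $\langle s,g\rangle=0<\langle s,p\rangle$. Rescale $g$ and $s$ so that $\langle1,g\rangle=2$ and $\langle s,p\rangle=3$. Let $X_t$ and $X_{t+1}$ be independent with law $\mu$, and set $R_{t+1}=g(X_t)+p(X_t)s(X_{t+1})$. Then (2) becomes

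$$
Af=\langle1,f\rangle g+\langle s,f\rangle p.
$$

This operator maps $\mathcal M$ into $\mathcal M$, is bounded, and has finite rank, so Assumption C holds. For nonzero $f\in\mathcal P$ we have $\langle1,f\rangle>0$ and $\langle s,f\rangle\ge0$, so Assumption I holds. With $m=\langle1,p\rangle>0$,

$$
Ag=2g,\qquad A(p+mg)=3(p+mg).
$$

After normalization, $(g,1/2)$ and $(p+mg,1/3)$ are two distinct solutions. □
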